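\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rad}{\operatorname{rad}}

\title{Efficient Proxies for the Ride-Sharing Shapley Value Misallocate Almost the Whole Fare in the Worst Case, Assuming ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Accuracy of Proxies for the Ride-Sharing Shapley Value}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The Shapley value is the standard fair way to divide the cost of a shared ride. When every subset of the passengers is served along its own shortest route, this value is hard to compute, and it is replaced by efficient proxies. Several proxies perform very well in experiments. We ask what an efficient proxy can guarantee on arbitrary undirected road networks.

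We measure the accuracy of a proxy by the fraction of the fare on which it agrees with the Shapley value. A simple proxy always has accuracy $\Omega(1/\log n)$ for $n$ passengers. Our main result is that, assuming the Exponential Time Hypothesis (ETH), no polynomial time proxy guarantees accuracy $(\log n)^{-1/45}$, even if it is given a shortest drop-off order. Thus, under ETH, every efficient proxy charges almost the whole fare to the wrong passengers on some networks, although the cost of every subset can be approximated within a factor of $3/2$. The same results hold for metric traveling salesman games.
\end{abstract}

\section{Introduction}

When several passengers leave an airport in one vehicle, or several customers are supplied by one truck, the cost of the route has to be divided among them. The Shapley value~\cite{shapley} is the usual benchmark for this division. It charges each passenger her expected marginal cost when the passengers join the ride in a random order.

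Levinger, Hazon and Azaria~\cite{lha} showed that the Shapley value can be computed in polynomial time if every subset of the passengers is dropped off according to one fixed priority order. In their \emph{non-prioritized ride-sharing problem} each subset follows its own shortest route, and exact computation is NP-hard. They therefore proposed a proxy, SHAPO, which takes a shortest route of the whole group and treats it as a priority order. In their simulations SHAPO deviates from the Shapley value by less than $5\%$ on average. They suggested comparing it with sampling, and studying the Shapley value when the routes are computed by approximation algorithms.

This leads to a basic question: does \emph{any} efficient proxy stay close to the Shapley value on every road network? There are good reasons to expect one. Road distances satisfy the triangle inequality, so the cost of every subset can be approximated within a factor of $3/2$~\cite{christofides,hoogeveen}. Given exact costs, the Shapley value can be estimated by sampling~\cite{castro}. One would hope that a combination of the two assigns at least a constant fraction of the fare correctly.

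We show that, under ETH, no efficient method achieves even this. Define the \emph{accuracy} of an allocation as the fraction of the fare that need not be moved between passengers in order to reach the Shapley value. This is a lenient measure, since it permits large errors on individual passengers. Our contributions are as follows.
\begin{enumerate}
\item We give a polynomial time proxy with accuracy at least $1/(2+2\ln n)$ on every instance with $n$ passengers (Theorem~\ref{thm:proxy}).
\item We prove that, unless ETH fails, no polynomial time proxy has accuracy $(\log n)^{-1/45}$ on all large instances, even when it is given a shortest drop-off order (Theorem~\ref{thm:main}). Under randomized ETH this extends to randomized proxies, and hence to sampling with any polynomial time routing heuristic. If the number of passengers at each destination is written in binary, then $P\neq NP$ suffices to exclude every constant positive accuracy (Theorem~\ref{thm:binary}).
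\end{enumerate}
Under ETH, the best accuracy that can be guaranteed in polynomial time is therefore $(\log n)^{-\Theta(1)}$. The lower bounds are asymptotic worst-case statements about general networks. We make no such claim for planar or Euclidean instances.

\section{Related Work}

The round-trip version of our problem is the traveling salesman game of Potters et al.~\cite{potters}. The closest earlier result is due to Aziz et al.~\cite{aziz}, who studied six proxies for this game and showed that approximating the Shapley value of a given location within a constant factor is NP-hard. Their reduction uses distances that violate the triangle inequality, a setting in which the length of the tour is itself inapproximable. Levinger et al.~\cite{lha} proved hardness for road distances, but only for exact computation. Neither result excludes a proxy that allocates $99\%$ of the fare correctly on every road network.

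Further proxies were developed by Popescu and Kilby~\cite{popescu} for Euclidean instances, and by G\"uckel and Fontaine~\cite{gueckel} using machine learning. Their quality was assessed experimentally. Provable guarantees are known for minimum spanning tree games, where Jimbo and Matsui~\cite{jimbo} gave a randomized approximation scheme for the Shapley value of the savings. In those games the cost of every subset can be computed exactly.

Our proofs borrow several general ideas. The analysis of our proxy combines a count of permutations as in~\cite{lha} with a random-order form of the logarithmic bound for greedy Steiner trees~\cite{imase}. Our lower bounds on tours use moats, which Faigle et al.~\cite{faigle} applied to cost allocation. Deciding satisfiability by repeatedly discarding one formula from a list is a standard pruning argument~\cite{beigel,ogihara}. Finally, we compare a fixed switching cost with the square-root fluctuations of a random sum, as Imry and Ma~\cite{imry} did for disordered magnets.

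\section{Preliminaries}

A road network is an undirected graph with positive rational edge lengths, and $\delta$ denotes its shortest path distance. The passengers $U=\{u_1,\dots,u_n\}$ start at an origin $d_0$, and $u_i$ travels to a reachable vertex $d_i\ne d_0$. Passengers may share a destination (but see Remark~\ref{rem:distinct}). For $S\subseteq U$, the cost $c(S)$ is the length of a shortest walk that starts at $d_0$ and visits the destinations of $S$. In the \emph{traveling salesman game} the walk must also return to $d_0$. All our results hold for both versions.

Let $P_i$ be the set of passengers that precede $u_i$ in a uniformly random permutation. The Shapley value is
\[
\phi(u_i)=\mathbb{E}\big[c(P_i\cup\{u_i\})-c(P_i)\big].
\]
Marginal costs are nonnegative, and $\sum_i\phi(u_i)=c(U)$. An \emph{allocation} is a function $X:U\to\mathbb{R}$ with $\sum_i X(u_i)=c(U)$. We write $X(S)$ and $\phi(S)$ for sums over $S$. The \emph{accuracy} of $X$ is
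\[
\acc(X)=\frac{1}{c(U)}\sum_{i=1}^n\min\{X(u_i),\phi(u_i)\}
=1-\frac{1}{2c(U)}\sum_{i=1}^n|X(u_i)-\phi(u_i)|.
\]
The mean absolute error used in~\cite{lha} is thus $2(1-\acc(X))$ times the average fare. Every nonnegative allocation has accuracy at least $0$. A \emph{proxy} is an algorithm that receives an instance together with a shortest drop-off order of $U$, and returns an allocation.

Call a CNF formula \emph{sparse} if every variable occurs in it at most three times. Empty clauses are allowed. ETH implies that 3-SAT cannot be solved in time subexponential in the number of clauses~\cite{ipz}. By splitting variables~\cite{tovey}, it follows that satisfiability of sparse formulas with $m$ variables cannot be decided in time $2^{o(m)}$. Randomized ETH gives the same conclusion for bounded-error algorithms.

\section{A Proxy with Logarithmic Accuracy}

Let $y_i$ be the expected distance from $d_i$ to the nearest vertex among $d_0$ and the destinations of $P_i$. We divide the fare in proportion to these numbers.

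\begin{theorem}\label{thm:proxy}
The allocation $X(u_i)=c(U)\,y_i/\sum_k y_k$ can be computed in polynomial time, and satisfies $X(u_i)\ge\phi(u_i)/(2+2\ln n)$ for every $i$. In particular, $\acc(X)\ge 1/(2+2\ln n)$.
\end{theorem}
\begin{proof}
Fix $i$, and sort the other passengers $u_k$ by $\min\{\delta(d_i,d_k),\delta(d_i,d_0)\}$, obtaining values $e_1\le\dots\le e_{n-1}$. The $k$-th passenger in this list is its first member in $P_i$ with probability $1/(k(k+1))$, and $P_i$ is empty with probability $1/n$. Hence
\[
y_i=\frac{\delta(d_0,d_i)}{n}+\sum_{k=1}^{n-1}\frac{e_k}{k(k+1)}.
\]
A walk can serve $u_i$ by a detour from any vertex that it visits, so $\phi(u_i)\le 2y_i$.

Now number the passengers in a shortest drop-off order. Go backwards along the route from $d_i$ until reaching a passenger of $P_i$ or the origin. For $k\le i$, the leg from $d_k$ to $d_{k-1}$ is used exactly when $u_i$ is the first of $u_k,\dots,u_i$ in the permutation. Thus $y_i\le\sum_{k\le i}\delta(d_{k-1},d_k)/(i-k+1)$. Summing gives $\sum_i y_i\le(1+\ln n)c(U)$, and so $X(u_i)\ge y_i/(1+\ln n)$.
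\qed
\end{proof}

\section{The Hardness of Finding an Accurate Allocation}

Given $M$ formulas, we build an instance with $M$ classes of passengers. If exactly one formula is satisfiable, the Shapley value charges almost the whole fare to the corresponding class.

The network is built along a road of length $L$, which a closed walk has to pass twice. Next to the road there are many levels of \emph{stations}, each level denser than the previous one. A pass can serve one level without becoming longer, and every level that is left over costs a small fraction of $L$. Suppose that the two passes serve levels $j$ and $j+1$. New destinations on the road, called \emph{markers}, gradually pull the first pass away from level $j$. The resulting cost falls on one marker in every $M$, according to the \emph{color} of the ramps that this pass uses. The second pass keeps the color fixed along the road, and occasional \emph{checkpoints} force it to be the color of a satisfiable formula. Then level $j+2$ appears and the process repeats. After enough levels, the payments of the markers dwarf all other costs.

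\subsection{Notation}

Let $M$ be an even integer larger than a suitable absolute constant, and let $R$ be a positive multiple of $M$. The \emph{colors} are the residues modulo $M$. For each color $s$ we are given a sparse formula $F_s$ with at most $R^{45}$ variables. Set
\[
K=4M^2,\qquad \theta=\frac{1}{16M^3},\qquad B=R^{20},\qquad \xi=R^{25}.
\]
For $1\le i\le K+2$ let $\ell_i=B^{K+2-i}$ and $w_i=\ell_i/M^5$, and let $L=\xi\ell_1$. For each \emph{level} $1\le i\le K$ let
\[
\gamma_i=(K+i)\theta\le\frac1{2M},\qquad f_i=\frac{\gamma_i\ell_i}{2},\qquad a_i=2\ell_{i+2},\qquad H_i=M\gamma_i a_i .
\]

The \emph{sections} of level $i$ are the intervals $((q-1)\ell_i,q\ell_i]$ for $1\le q\le L/\ell_i$. The right end of a section is its \emph{hub}. Section $q$ is a \emph{checkpoint} if $\xi$ divides $q$, so the last section is a checkpoint. Each section consists of $B^2/2$ \emph{cells} of length $a_i$. The midpoint of the $b$-th cell of section $q$ is its $b$-th \emph{marker}, and has color $q+b$. Let
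\[
b^-=\frac{B^2}{2M},\qquad b^+=\frac{B^2}{2}-b^- ,
\]
so that $b^-$ cells have total length $\ell_i/M$. Finally, define the \emph{tolls} of level $i$ by
\[
\tau_s(q,b)=\gamma_i a_i\cdot\big((s-q-b-1)\bmod M\big).
\]

\begin{observation}\label{obs:toll}
The tolls lie in $[0,H_i]$. The sum of $\tau_s(q,b)$ over $M$ consecutive values of $q$ does not depend on $s$. Moreover,
\[
\gamma_i a_i+\tau_s(q,b)-\tau_s(q,b-1)=
\begin{cases}H_i&\text{if } s\equiv q+b \pmod M,\\ 0&\text{otherwise.}\end{cases}
\]
\end{observation}
\begin{proof}
For $M$ consecutive values of $q$, the residue in the definition takes each of the values $0,\dots,M-1$ once. When $b-1$ is replaced by $b$ it decreases by one, unless $s\equiv q+b$, in which case it changes from $0$ to $M-1$.
\qed
\end{proof}

\subsection{The Road Network}

The \emph{road} is a path on the vertices $0,1,\dots,L$, and the origin is $0$. A \emph{flower} of width $w$ consists of a center and several \emph{ports}. Each port is joined to the center by its own \emph{petal}, which is a pair of internally disjoint paths, each with three edges of length $w$. No other edges meet the inner vertices of a petal.

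\begin{observation}\label{obs:petal}
A closed walk from $0$ that visits all the vertices of a petal of width $w$ spends at least $6w$ on its edges. If it spends less than $7w$, it traverses each of them exactly once.
\end{observation}
\begin{proof}
On each of the two paths, the three edges are traversed with the same parity. At most one of them is unused, since both inner vertices are visited. So either each is traversed once, or there are at least four traversals in total.
\qed
\end{proof}

For every section of every level $i$ we add the following flowers, which are said to be of level $i$.
\begin{itemize}
\item A \emph{station} of width $w_i$, with a new center and two ports $p_s,p'_s$ for each color $s$.
\item A \emph{foot} of width $w_i$, whose center is the hub, with one port $o_s$ for each color $s$. The foot is omitted if the hub is $L$.
\item For each color $s$, a \emph{gate} of color $s$, with width $w_{i+1}$ and a new center.
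\end{itemize}
The ports of gates are created as needed. To route a path \emph{through} a gate means to give the gate a new port and to make this port an inner vertex of the path. We connect the flowers as follows.

\paragraph{Lanes.} For each level $i$ and color $s$, lane $s$ is a path from $0$ to $L$. In each section it first takes one edge from the port $o_s$ of the previous section (or from $0$) to the port $p_s$. If the hub is also the hub of a section of level $i-1$, the lane next goes through that section's gates of all colors $t\neq s$. It then continues to the port $o_s$ of its own section (or to $L$).

\paragraph{Ramps.} In section $q$ of level $i$, for each color $s$ and each integer $b\in[b^-,b^+]$, a \emph{ramp} of color $s$ joins the road vertex $(q-1)\ell_i+ba_i$ to the port $p'_s$. It is a single edge, and its toll is $\tau_s(q,b)$.

\paragraph{Descents.} In each section, descent $s$ leads from $p'_s$ through the gate of color $s$ to the hub. At a checkpoint its last edge leads instead to the first vertex $v_0$ of a \emph{formula network} for $F_s$. If $F_s$ has $k$ clauses, this network has vertices $v_0,\dots,v_k$, where $v_k$ is the hub and the others are new. Each literal occurrence in the $h$-th clause has its own path from $v_{h-1}$ to $v_h$, routed through a new private gate. For each pair of complementary occurrences there is one more new gate, through which both of their paths are routed. These gates are also of level $i$ and width $w_{i+1}$. A formula network has at most $5R^{45}$ gates, each with at most two ports.

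\paragraph{Links.} Stations and gates are called \emph{stops}. They are pairwise vertex-disjoint. The center of each stop is joined to the hub of its section by an edge, called its \emph{link}.

\paragraph{Lengths.} A station of level $i$ has \emph{radius} $f_i$, and a gate of level $i$ has radius $w_{i+1}$. Let $\rad(v)$ be the radius of the stop containing $v$, or $0$ if there is none. The \emph{approach edges} of a station are its ramps and the lane edges that enter its ports $p_s$ from the left. The \emph{extent} $\lambda$ of an approach edge of level $i$ is $\ell_i$ for a lane edge, and $\ell_i-ba_i$ for a ramp. Thus ramps satisfy
\[
\ell_i/M\le\lambda\le(1-1/M)\ell_i .
\]
The \emph{base length} of an approach edge is $(1-\gamma_i)\lambda$, plus its toll if it is a ramp. Road edges have base length $1$, and the remaining edges have base length $0$. Every edge $uv$ outside the petals has length
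\[
\rad(u)+\rad(v)+(\text{base length of }uv).
\]
All these lengths are positive.

\subsection{The Shortest Tours}

For a vertex set $Y$, let $T(Y)$ be the length of a shortest closed walk from $0$ that visits $Y$. Throughout this subsection we fix a level $j\le K-1$ and write
\[
\gamma=\gamma_j,\quad \gamma'=\gamma+\theta,\quad \ell=\ell_j,\quad \ell'=\ell_{j+1},\quad a=a_j,\quad H=H_j,\quad w=w_{j+1}.
\]
The choice of parameters gives
\begin{equation}\label{eq:par}
\gamma a\le H\le \frac a2\le \frac{w}{R^{15}},\qquad 2w\le\frac{\theta\ell'}{M},\qquad f_{j+1}\ge4\theta\ell' .
\end{equation}

Flowers of levels at most $j+1$, and their petals, are called \emph{active}. Let $\mathbf b=(b_q)$ be an integer vector indexed by the sections of level $j$. We call $\mathbf b$ \emph{interior} if all its entries are in $[b^-,b^+]$, and we only consider interior vectors and $\mathbf b=\mathbf 0$. The set $Y=Y(j,\mathbf b)$ consists of the vertex $L$, all vertices of active flowers, and the first $b_q$ markers of each section $q$ of level $j$. Define
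\[
C(Y)=6\sum_{\text{active petals}}\text{width}\;+\;2\sum_{\text{active stops}}\text{radius}\;+\;(2-\gamma-\gamma')L+\gamma a\sum_q b_q .
\]

\begin{lemma}\label{lem:upper}
If $\mathbf b=\mathbf 0$, a closed walk from $0$ of length $C(Y)$ that visits $Y$ can be found in time polynomial in the size of the network. If $\mathbf b$ is interior and $F_s$ is satisfiable, then $T(Y)\le C(Y)+\sum_q\tau_s(q,b_q)$.
\end{lemma}
\begin{proof}
We choose two paths from $0$ to $L$. If $\mathbf b=\mathbf 0$, they are lane $0$ of level $j+1$ and lane $0$ of level $j$. Their base lengths sum to $(2-\gamma-\gamma')L$.

Otherwise, one path is lane $s$ of level $j+1$. In each section $q$ of level $j$, the other path follows the road for $b_q$ cells, and then takes the ramp and the descent of color $s$. In a formula network it chooses, in each clause, a literal that is true under a fixed satisfying assignment. Its base length in section $q$ is $(1-\gamma)\ell+\gamma ab_q+\tau_s(q,b_q)$.

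In both cases the paths meet only active stops, and no stop is met twice. Add each edge of each active petal once, and add two copies of the link of every active stop that was not met. All degrees are even. The hub of any active flower is either $L$ or the center of a foot of level $j+1$, which has a port on the chosen lane. Hence the resulting multigraph is connected, and it contains $Y$. Exactly two of its edges leave each active stop, so an Euler tour has the stated length.
\qed
\end{proof}

We now prove a matching lower bound. Fix any closed walk $W$ from $0$ that visits $Y$. For a stop $Q$, let $\deg Q$ be the number of traversals of edges with exactly one end in $Q$. For an active stop this number is even and at least $2$.

Give every vertex a \emph{position} in $[0,L]$. A road vertex is its own position. A vertex added for a section has the position of the hub, except that the vertices of an inactive station of level $i$ are placed $f_i$ to the left of the hub. An edge \emph{spans} the open interval between the positions of its ends.

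Call an edge \emph{low} if it is a road edge or has exactly one end in an inactive station. The length of a low edge, not counting the radius of an active stop at its other end, is at least the length of its span. Indeed, an approach edge of an inactive station has length at least $f_i+(1-\gamma_i)\lambda\ge\lambda-f_i\ge 0$, and the other edges that leave this station span intervals of length $f_i$.

For $x\in(0,L)$, we count the traversals by $W$ of edges that span $x$:
\begin{itemize}
\item $g(x)$ counts low edges;
\item $h(x)$ counts approach edges of levels at most $j$, and $h_0(x)$ counts those of levels less than $j$;
\item $r(x)$ counts approach edges of level $j+1$.
\end{itemize}
No other edge spans any point. We ignore the finitely many $x$ that are positions of vertices. Since $W$ visits both $0$ and $L$, we have $N(x):=g(x)+h(x)+r(x)\ge2$.

\begin{observation}\label{obs:cell}
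Let $\Delta$ be one of the first $b_q$ cells of section $q$ of level $j$. Let $\kappa_\Delta$ be the number of traversals of ramps of level $j+1$ that start in the interior of $\Delta$. Then $\int_\Delta g\ge a-\kappa_\Delta a/2$.
\end{observation}
\begin{proof}
Let $v$ be the marker of $\Delta$, and let $0<x<a/2$. The walk enters and leaves the set of vertices with positions in $(v-x,v+x)$. Approach edges of levels at most $j$, and lane edges of level $j+1$, have both ends at multiples of $a$, so they do not meet this set. Hence $g(v-x)+g(v+x)+\kappa_\Delta\ge2$. Integrate over $x$.
\qed
\end{proof}

Consider a section $I$ of level $j+1$ with station $Q$, and let $\kappa_I$ be the number of traversals of its ramps. Define
\[
A(I)=f_{j+1}(\deg Q-2)+\theta\int_I(1-r)+\frac14\int_I(N-2)-\frac{\gamma a\kappa_I}{2}.
\]
We call $I$ \emph{regular} if $\deg Q=2$, exactly one of these two traversals uses an approach edge, and that edge is a lane edge.

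\begin{lemma}\label{lem:regular}
If $I$ is regular then $A(I)\ge0$. Otherwise $A(I)\ge w$.
\end{lemma}
\begin{proof}
If $I$ is regular then $r=1$ on $I$ and $\kappa_I=0$, so $A(I)\ge0$. In the remaining cases we use~\eqref{eq:par}. Write $d=\deg Q$.
\begin{itemize}
\item Suppose $d\ge4$. Then $f_{j+1}(d-2)\ge2d\theta\ell'$, while $r\le d$ and $\kappa_I\le d$. So $A(I)\ge2d\theta\ell'+(1-d)\theta\ell'-dw\ge w$.
\item Suppose $d=2$ and no approach edge is used. Then $A(I)\ge\theta\ell'\ge w$.
\item Suppose $d=2$ and exactly one traversal uses an approach edge, which is a ramp. Its extent is at most $(1-1/M)\ell'$, so $A(I)\ge\theta\ell'/M-w\ge w$.
\item Suppose $d=2$ and both traversals use approach edges. Both span every $x$ in the last $\ell'/M$ of $I$. The set formed by $Q$ and the vertices to the left of $x$ contains $0$ but not $L$, and $W$ crosses its boundary exactly $N(x)-2$ times. Hence $N(x)\ge4$ for these $x$, and $A(I)\ge-\theta\ell'+\ell'/(2M)-2w\ge w$. \qed
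\end{itemize}
\end{proof}

Now let $J$ be section $q$ of level $j$, and let $J^+$ be the part of $J$ to the right of its first $b_q$ cells. Define the \emph{surplus} of $J$ by
\begin{equation}\label{eq:surplus}
\sigma_q=\Pi_q+D_q+\Theta_q+\sum_{I\subseteq J}A(I)+\frac12\int_J(N-2)+\theta\int_J h_0+\gamma\int_{J^+}g .
\end{equation}
Here $I$ ranges over sections of level $j+1$, and the first three terms are as follows:
\begin{itemize}
\item $\Pi_q$ is the length that $W$ spends on active petals positioned in $J$, minus six times the sum of their widths;
\item $D_q$ is the sum of $\rad(Q)(\deg Q-2)$ over the active stops $Q$ positioned in $J$, other than the stations of level $j+1$;
\item $\Theta_q$ is the total toll that $W$ pays on the level $j$ ramps of $J$.
\end{itemize}
Every term of~\eqref{eq:surplus} is nonnegative.

\begin{lemma}\label{lem:lower}
The length of $W$ is at least $C(Y)+\sum_q\sigma_q$.
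\end{lemma}
\begin{proof}
By the definition of the lengths and the property of low edges, the length of $W$ outside the active petals is at least
\[
\sum_{Q\text{ active}}\rad(Q)\deg Q+\sum_q\Theta_q+\int_0^L\big(g+(1-\gamma)h+\theta h_0+(1-\gamma')r\big).
\]
Here we used $1-\gamma_i\ge1-\gamma+\theta$ for $i<j$. The integrand equals
\[
(2-\gamma-\gamma')+(1-\gamma)(N-2)+\theta(1-r)+\theta h_0+\gamma g .
\]
We have $1-\gamma\ge\frac12+\frac14$. By Observation~\ref{obs:cell}, each section $J$ satisfies
\[
\int_J g\ \ge\ ab_q-\frac a2\sum_{I\subseteq J}\kappa_I+\int_{J^+}g .
\]
Substituting these bounds and adding the length spent on active petals gives the lemma.
\qed
\end{proof}

Call a section of level $j$ \emph{quiet} if its surplus is less than $w$. In a quiet section, $W$ must behave like the walk of Lemma~\ref{lem:upper}.

\begin{lemma}\label{lem:quiet}
Let $\mathbf b$ be interior. Each quiet section $q$ can be given a color $s(q)$ such that:
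\begin{enumerate}
\item $\sigma_q\ge\tau_{s(q)}(q,b_q)$;
\item consecutive quiet sections have the same color;
\item if $q$ is a checkpoint, then $F_{s(q)}$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be a quiet section, with index $q$. Every term of~\eqref{eq:surplus} is less than $w$. Apart from the gates of level $j+1$, which play no role below, active flowers have width at least $w$ and active stops have radius at least $w$. So, with this exception, each edge of an active petal in $J$ is traversed once (Observation~\ref{obs:petal}), and each active stop counted in $D_q$ has degree $2$. By Lemma~\ref{lem:regular}, all sections $I\subseteq J$ are regular. Thus $r=1$ on $J$, and no ramp of level $j+1$ is used there.

\paragraph{The lane.} Call an edge \emph{odd} if $W$ traverses it an odd number of times. An inner vertex of a lane of level $j+1$ meets only two lane edges and one petal. If it is positioned in $J$, its petal contributes two traversals, so its two lane edges have the same parity. By regularity, exactly one lane is therefore odd throughout $J$. Let $s(q)$ be its color. The parity also carries over the foot at the hub of $J$ to the first approach edge of the next section. This proves the second claim.

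\paragraph{The ramp.} Approach edges of levels less than $j$ have both ends at multiples of $\ell'$. If one of them is used and spans a point of $J$, then $\theta\int_Jh_0\ge\theta\ell'\ge w$. Hence $h_0=0$ on $J$, and $h$ counts only traversals of the approach edges of the station of $J$. There are at most two such traversals. If there are none, then $g\ge1$ on $J$, and $\gamma\int_{J^+}g\ge\gamma\ell/M\ge w$. If there are two, then $N\ge3$ on the last $\ell/M$ of $J$, and $\frac12\int_J(N-2)\ge w$.

So there is exactly one. Suppose that it starts after $b$ cells of $J$, where $b=0$ for a lane edge. If $b<b_q$, then $N-2=g$ on the cells $b+1,\dots,b_q$, and Observation~\ref{obs:cell} gives
\begin{equation}\label{eq:early}
\sigma_q\ge(b_q-b)a/2 .
\end{equation}
For a lane edge this is at least $\ell/(2M)\ge w$. The edge is therefore a ramp, of some color $t$. If $b<b_q$, then~\eqref{eq:early} gives $\sigma_q\ge a/2\ge H\ge\tau_t(q,b_q)$. If $b\ge b_q$, then $g\ge1$ on the cells $b_q+1,\dots,b$, and Observation~\ref{obs:toll} gives
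\[
\sigma_q\ge\tau_t(q,b)+\gamma a(b-b_q)\ge\tau_t(q,b_q).
\]

\paragraph{The descent.} By parity at $p'_t$ and at the next port, the first two edges of descent $t$ are odd. Both leave the gate of color $t$ of $J$. If $t\ne s(q)$, then lane $s(q)$ of level $j+1$ contributes two more odd edges that leave this gate, which contradicts its degree being $2$. Hence $t=s(q)$, and the first claim follows.

If $J$ is a checkpoint, the second edge of the descent enters the formula network at $v_0$. By parity at the vertices of this network, its odd edges contain a path from $v_0$ to the hub. This path selects one literal occurrence in each clause. No two selected occurrences are complementary, since their common gate would have degree at least $4$. So $F_t$ is satisfiable.
\qed
\end{proof}

Suppose now that $F_{s^*}$ is the only satisfiable formula. A walk might use another color between two checkpoints in order to save on tolls. We call an interior vector $\mathbf b$ \emph{balanced} if, for every color $s$ and every set $\mathcal J$ of fewer than $\xi$ consecutive sections of level $j$,
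\begin{equation}\label{eq:balanced}
\sum_{q\in\mathcal J}\big(\tau_{s^*}(q,b_q)-\tau_s(q,b_q)\big)\le w/2 .
\end{equation}

\begin{lemma}\label{lem:exact}
For any formulas, $T(Y)=C(Y)$ if $\mathbf b=\mathbf 0$. If $F_{s^*}$ is the only satisfiable formula and $\mathbf b$ is balanced, then $T(Y)=C(Y)+\sum_q\tau_{s^*}(q,b_q)$.
\end{lemma}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For the second, it remains to show that $\sum_q(\sigma_q-\tau_{s^*}(q,b_q))\ge0$ for every $W$.

A section that is not quiet contributes at least $w-H\ge w/2$ to this sum. By Lemma~\ref{lem:quiet}, a maximal run of quiet sections has a single color $s$. If $s=s^*$, its contribution is nonnegative. Otherwise the run contains no checkpoint. It then has fewer than $\xi$ sections, and by~\eqref{eq:balanced} it contributes at least $-w/2$. It also does not contain the last section, so it is followed by a section that is not quiet, which covers the deficit. Different runs are followed by different sections.
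\qed
\end{proof}

\subsection{The Shapley Value of the Instance}

Add a vertex $z$, joined to $0$ by an edge of length $2L$. We arrange the destinations in an ordered list of \emph{batches}. The first batch consists of $z$, $L$, and the vertices of all flowers of levels $1$ and $2$. Then, for $j=1,\dots,K-2$, we append:
\begin{enumerate}
\item one batch with the first $b^-$ markers of every section of level $j$;
\item for $b=b^-+1,\dots,b^+$, one batch with the $b$-th marker of every section of level $j$ (we call these markers \emph{timed});
\item one batch with the vertices of the flowers of level $j+2$ that are not yet listed.
\end{enumerate}
The markers of level $j$ are centers of feet of level $j+2$. Hence the set of all destinations is $\{z\}\cup Y(K-1,\mathbf 0)$.

Let $\nu=R^{O(M^2)}$ be the number of vertices, let $k^*\le KB^2$ be the number of batches, and let $\Lambda=2M\nu^2$. Each vertex of the $k$-th batch is the destination of $\Lambda^{k^*-k}$ passengers. Therefore
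\begin{equation}\label{eq:size}
\log n=O(M^4R^{40}\log R).
\end{equation}
Let $U_s$ be the class of passengers who travel to timed markers of color $s$. All remaining passengers are added to $U_0$.

Suppose that the destinations of a set $S$ of passengers form the set $\{z\}\cup Y$, where $z\notin Y$. Then
\begin{equation}\label{eq:open}
c(S)=T(Y)+2L .
\end{equation}
Indeed, this is the length of a shortest walk that ends at $z$. A walk that ends at another destination uses the edge to $z$ at least twice, and cannot be shorter, because that destination is within distance $2L$ of the origin. In the traveling salesman game, $2L$ is replaced by $4L$ in~\eqref{eq:open}.

\begin{theorem}\label{thm:instance}
The instance, with passenger counts in binary, and a shortest walk for $U$ can be constructed in time $R^{O(M^2)}$. If $F_{s^*}$ is the only satisfiable formula, then
\[
\phi(U_{s^*})\ge(1-10/M)\,c(U).
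\]
\end{theorem}
\begin{proof}
The first statement follows from~\eqref{eq:size}, \eqref{eq:open}, and Lemmas~\ref{lem:upper} and~\ref{lem:exact} with $j=K-1$ and $\mathbf b=\mathbf 0$. It holds regardless of which formulas are satisfiable.

\paragraph{The total cost.} Let $\Gamma=\sum_{j=1}^{K-2}\gamma_j$, so $\Gamma\ge\theta K^2=M$. We bound $C(Y(K-1,\mathbf 0))$. The radii of the stations of level $i$ contribute $\gamma_iL$. In one section of level $i$, the petals of the station and the foot contribute at most $18Mw_i=18\ell_i/M^4$. The colored gates, including their petals, contribute at most $M(6M+2)w_{i+1}\le\ell_i/M^4$. The formula networks of a checkpoint contribute at most
\[
M\cdot5R^{45}\cdot14w_{i+1}=70\,\xi\ell_i/M^4,
\]
and only one section in $\xi$ is a checkpoint. All petals and gates together thus contribute at most $89KL/M^4\le L$. Hence $C(Y(K-1,\mathbf 0))\le(\Gamma+3)L$, and in both versions of the game
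\begin{equation}\label{eq:total}
c(U)\le(\Gamma+7)L .
\end{equation}

\paragraph{The order of arrival.} Generate the random permutation by giving the passengers independent exponential arrival times of rate $1$. A destination \emph{appears} when its first passenger arrives. The appearance times are independent and exponential, with rates equal to the passenger counts. The total Shapley value of the passengers of a destination $v$ is the expected increase in cost when $v$ appears. A given destination appears before a given destination of an earlier batch with probability at most $1/\Lambda$. So, with probability at least $1-\nu^2/\Lambda=1-1/(2M)$, every batch is complete before the next one begins.

Let $v$ be a timed marker, say the $b$-th marker of section $q_0$ of level $j$. For $q\ne q_0$, let $Z_q$ indicate that the $b$-th marker of section $q$ appears before $v$. Conditioned on the appearance time of $v$, these variables are independent and identically distributed. Define two interior vectors by $b_q=b-1+Z_q$, one with $Z_{q_0}=0$ and one with $Z_{q_0}=1$. If the batches appear in order, the destinations just before and just after $v$ appears are $\{z\}\cup Y(j,\mathbf b)$ for these two vectors.

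\paragraph{Balance.} Fix $s$ and $\mathcal J$ as in~\eqref{eq:balanced}, and let $\epsilon_q=\mathbf 1[q+b\equiv s^*]-\mathbf 1[q+b\equiv s]$. By Observation~\ref{obs:toll}, the left side of~\eqref{eq:balanced} equals
\[
\sum_{q\in\mathcal J}\big(\tau_{s^*}(q,b-1)-\tau_s(q,b-1)\big)+H_j\sum_{q\in\mathcal J}\epsilon_qZ_q .
\]
The first sum is at most $MH_j$, since each block of $M$ consecutive terms sums to zero. Also $|\sum_{q\in\mathcal J}\epsilon_q|\le1$, so $\sum_{q\in\mathcal J\setminus\{q_0\}}\epsilon_qZ_q$ has conditional mean at most $2$.

By Hoeffding's inequality~\cite{hoeffding}, a sum of at most $\xi$ independent variables, each confined to an interval of length $1$, exceeds its mean by $R^{14}$ with probability at most $\exp(-2R^{28}/\xi)=\exp(-2R^3)$. Outside this event, for both vectors the left side of~\eqref{eq:balanced} is at most
\[
(M+3+R^{14})H_j\le w_{j+1}/2,
\]
by~\eqref{eq:par}. There are at most $ML^2=\exp(O(M^2\log R))$ choices of $s$ and $\mathcal J$. Since $R\ge M$ and $M$ is large, both vectors are balanced with probability at least $1-1/(2M)$.

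\paragraph{The payments.} Suppose that $v$ has color $s^*$. With probability at least $1-1/M$, the batches appear in order and both vectors are balanced. By~\eqref{eq:open}, Lemma~\ref{lem:exact} and Observation~\ref{obs:toll}, the cost then increases by
\[
\gamma_ja_j+\tau_{s^*}(q_0,b)-\tau_{s^*}(q_0,b-1)=H_j
\]
when $v$ appears. The increase is never negative, so the passengers of $v$ pay at least $(1-1/M)H_j$ in total.

Level $j$ has $(1-2/M)L/a_j$ timed markers. Exactly one in $M$ has color $s^*$, because $M$ divides the number of sections. As $H_j=M\gamma_ja_j$, their passengers pay at least $(1-3/M)\gamma_jL$. Summing over $j$ and using~\eqref{eq:total}, we obtain
\[
\frac{\phi(U_{s^*})}{c(U)}\ge\Big(1-\frac3M\Big)\frac{\Gamma}{\Gamma+7}\ge\Big(1-\frac3M\Big)\Big(1-\frac7M\Big)=1-\frac{10}M+\frac{21}{M^2}.
\]
\qed
\end{proof}

\subsection{From an Accurate Proxy to Satisfiability}

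An allocation with modest accuracy need not reveal which formula is satisfiable. It does reveal a formula that can be discarded.

\begin{lemma}\label{lem:prune}
Suppose that a proxy has accuracy greater than $11/M$ on the instances constructed with parameters $M$ and $R$. Then satisfiability of a sparse formula $F$ with $m\le R^{45}$ variables can be decided by constructing at most $mM$ such instances, running the proxy on them, and doing polynomial additional work.
\end{lemma}
\begin{proof}
Given $M$ formulas, construct their instance and let $X$ be the output of the proxy. Choose $s$ that minimizes $X(U_s)$, so $X(U_s)\le c(U)/M$. If $F_s$ were the only satisfiable formula, Theorem~\ref{thm:instance} would give
\begin{equation}\label{eq:acc}
\acc(X)\le\frac{X(U_s)+\phi(U\setminus U_s)}{c(U)}\le\frac{X(U_s)}{c(U)}+\frac{10}{M},
\end{equation}
which is at most $11/M$. Hence deleting $F_s$ does not change whether one of the formulas is satisfiable.

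We maintain a list of restrictions of $F$ that contains a satisfiable formula if and only if $F$ is satisfiable. Initially it contains only $F$. For each variable in turn, replace each member of the list by its two restrictions on this variable. Then, while the list has at least $M$ members, choose $M$ of them and delete one as above. Restrictions of sparse formulas are sparse, and each variable requires at most $M$ deletions. In the end no variables remain, and the list is evaluated directly.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Unless ETH fails, no deterministic polynomial time proxy has accuracy at least $(\log n)^{-1/45}$ on all instances with sufficiently many passengers. Unless randomized ETH fails, the same holds for the expected accuracy of randomized polynomial time proxies.
\end{theorem}
\begin{proof}
Suppose that such a deterministic proxy exists. Given a sparse formula with a large number $m$ of variables, let $M=R$ be the least even integer that is at least $m^{1/45}$. By~\eqref{eq:size}, the constructed instances satisfy $\log n=O(M^{44}\log M)$. For large $m$ the proxy thus has accuracy at least $12/M$ on them. Even with the passengers listed one by one, each instance has size $2^{O(M^{44}\log M)}$. Lemma~\ref{lem:prune} therefore decides satisfiability in time $2^{O(m^{44/45}\log m)}=2^{o(m)}$, which contradicts ETH.

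For a randomized proxy, first replace every output with $\sum_i|X(u_i)|>3c(U)$ by the equal split. Such an output has negative accuracy, so the expected accuracy does not decrease. If $F_{s^*}$ is the only satisfiable formula, then~\eqref{eq:acc} with $s=s^*$ gives $\mathbb E[X(U_{s^*})]\ge2c(U)/M$. By Hoeffding's inequality, the average $\bar X$ of $O(mM^2)$ independent runs satisfies $\bar X(U_{s^*})>c(U)/M$ with probability at least $1-2^{-m}$. We use $\bar X$ to choose each deletion in Lemma~\ref{lem:prune}. The total error probability is at most $mM2^{-m}$, and the running time is again $2^{o(m)}$.
\qed
\end{proof}

\begin{remark}\label{rem:distinct}
Theorem~\ref{thm:main} also holds when all destinations must be distinct. Move each passenger to a new leaf, attached to her destination by an edge of length $1/n$. The cost of every nonempty set $S$ grows by $(2|S|-1)/n$, or by $2|S|/n$ for round trips, and a shortest walk for $U$ extends to a shortest walk in the new network. No Shapley value decreases, and $c(U)$ grows by at most $2$. Since $c(U)\ge L\ge M^2$, the term $21/M^2$ in the proof of Theorem~\ref{thm:instance} absorbs this change.
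\end{remark}

ETH is used because the passenger lists in the reduction are long. It can be avoided when the input states in binary how many passengers travel to each destination, and the proxy returns one fare per destination, to be paid by each of its passengers.

\begin{theorem}\label{thm:binary}
Let $\varepsilon>0$. If passenger counts are given in binary, no deterministic polynomial time proxy has accuracy at least $\varepsilon$ on all instances, unless $P=NP$.
\end{theorem}
\begin{proof}
Fix a large even constant $M>11/\varepsilon$. For a sparse formula with $m$ variables, take $R=Mm$. By Theorem~\ref{thm:instance} each instance is constructed in polynomial time. Lemma~\ref{lem:prune} then decides satisfiability of sparse formulas, which is NP-complete~\cite{tovey}, in polynomial time.
\qed
\end{proof}

\section{Conclusions}

On general road networks, approximating the cost of a ride and approximating its fair division are very different tasks. The cost can be approximated within a factor of $3/2$. Under ETH, the fraction of the fare that an efficient proxy can guarantee to assign correctly is only $(\log n)^{-\Theta(1)}$, even when a shortest route is known. This applies to SHAPO and, under randomized ETH, to every polynomial time combination of sampling and routing heuristics. Our instances are very large and highly structured, so they do not conflict with the experiments in~\cite{aziz,lha}. They show that a constant accuracy guarantee would have to rely on a property of the instances beyond the triangle inequality.

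Three questions remain open. The first is the correct exponent of $\log n$, which under ETH lies between $1/45$ and $1$; we did not optimize our parameters. The second is whether $P\ne NP$ suffices to exclude constant accuracy when the passengers are listed individually. In our construction the random order of arrival limits the distance between checkpoints, and hence restricts the formulas to size polylogarithmic in $n$. The third is whether constant accuracy can be guaranteed on all planar road networks.

\end{document}
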